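\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{The Cost of Simulating Path-Dependent SDEs:\\ Subquadratic Schemes and Lower Bounds for Trained Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the cost of pathwise simulation of a path-dependent stochastic differential equation when a coefficient evaluation is charged the length of the history supplied to it. The $n$-step Euler scheme then costs $n^2$. Lee, Kim and Park proposed replacing it by a trained Fourier neural operator running in time $n\log n$. We prove that, under their hypotheses, the optimal cost of Euler accuracy is $n^{3/2}$. The upper bound is attained by an explicit derivative-free scheme that needs no training. The lower bound holds for all adaptive randomized solvers, even those that have learned $\exp(n^{1/3-o(1)})$ bits about the equation in advance. We also show how the exponent depends on the functional It\^o regularity of the diffusion coefficient. It equals $2$ without differentiability, and it decreases linearly from $3/2$ to $1$ as the horizontal and second vertical derivatives gain H\"older regularity in the path.
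\end{abstract}

\section{Introduction}

\subsection{Overview}

Memory makes stochastic systems expensive to simulate. Consider the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX(t)=b(t,X)\,dt+\sigma(t,X)\,dB(t),\qquad X(0)=\xi,
\end{equation}
whose coefficients may depend on the whole past of $X$. With $n$ steps, the Euler scheme has uniform error of order $\sqrt{\log n/n}$. At step $j$ it passes a history of length $j$ to the coefficients, so its cost for a generic equation is of order $n^2$.

Lee, Kim and Park \cite[Theorem 3.2]{LKP} proved that mirror-padded Fourier neural operators (MFNOs) approximate the map $(\xi,B)\mapsto X$ under three regularity conditions, (R1)--(R3). One of their arguments for the method is speed: a trained MFNO produces a path in time $O(n\log n)$, compared with $O(n^2)$ for the Euler scheme. That comparison holds the network fixed as $n$ grows. We ask how large a speed-up is possible when the accuracy must keep pace with the Euler scheme, allowing any combination of training and coefficient evaluations.

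Under (R1)--(R3), the optimal cost turns out to be $n^{3/2}$. The reason is as follows. Replacing the distant past by a summary with $\sqrt n$ points changes $\sigma$ by about $n^{-1/4}$, which is too much to ignore. However, this change varies slowly, and it can be measured once and reused for $\sqrt n$ steps. Conversely, (R1)--(R3) allow $\sigma$ to consult a new fine-scale feature of the past every $\sqrt n$ steps, and each such feature can force an evaluation on a history of nearly full length.

\subsection{Main contributions}

Table~\ref{tab} collects the results, which are stated formally in Theorem~\ref{main}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Class & Regularity of $\sigma$ & Cost of error $\epsilon$ & With $n=\epsilon^{-2}$\\
\midrule
$\mathcal E_{-1}$ & Lipschitz in the path, $\frac12$-H\"older in time & $\epsilon^{-4}$ & $n^2$\\
$\mathcal E_0$ & conditions (R1)--(R3) of \cite{LKP} & $\epsilon^{-3}$ & $n^{3/2}$\\
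$\mathcal E_\alpha$ & $\partial_t\sigma,\nabla^2\sigma$ are $\alpha$-H\"older in the path & $\epsilon^{\alpha-3}$ & $n^{(3-\alpha)/2}$\\
$\mathcal E_1$ & $\partial_t\sigma,\nabla^2\sigma$ are Lipschitz in the path & $\epsilon^{-2}$ & $n$\\
\bottomrule
\end{tabular}
\caption{Optimal cost, up to logarithmic factors. The classes are defined in Section~\ref{sec:classes}. In every row the drift need only be Lipschitz in the path and measurable in time.}
\label{tab}
\end{table}

First, we construct a compressed-history Euler scheme. Under (R1)--(R3) it has error $O(\sqrt{\log n/n})$ and expected cost $O(n^{3/2})$. On $\mathcal E_1$ its cost is $O(n\log n)$, at the price of one more logarithm in the error. It uses only values of $b$ and $\sigma$, and it assumes no kernel representation of the memory.

Second, we prove matching lower bounds in every row. They hold for scalar, driftless, uniformly elliptic equations, even if the solver sees the entire Brownian path and pays only for coefficient evaluations. In particular, the Euler scheme is essentially optimal for Lipschitz coefficients. The differentiability assumed in \cite{LKP} is enough to beat it, but not enough to reach $n\log n$.

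Third, we show that training does not lower these exponents. The lower bounds persist for solvers with $\exp(c\epsilon^{-2/3})$ learned bits, and for solvers with arbitrary real parameters fitted to that many exact sample paths. They therefore cover hybrid methods, in which a neural operator supplies a first guess, a correction, or a basis for compressing the history.

\subsection{Related literature}

\paragraph{Non-Markovian dynamics}
The derivatives used here come from functional It\^o calculus \cite{Dup,CF}. Strong and weak Euler estimates for functional SDEs are proved in \cite{HN,HT}. The rate $\sqrt{\log n/n}$ is optimal for methods using $n$ Brownian values, already in the Markovian case \cite{MG}. Richard, Tan and Yang \cite{RTY} analyze Volterra schemes with quadratic cost per path. For convolution kernels, fast summation goes back to \cite{HLS}. We know of no earlier subquadratic scheme with Euler accuracy for a general path-dependent diffusion coefficient.

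\paragraph{Multilevel methods}
Charging a functional evaluation by the dimension of its argument follows Creutzig, Dereich, M\"uller-Gronbach and Ritter \cite{CDMR}, who studied expectations. Our drift estimator is a randomized telescoping sum in the spirit of \cite{Giles,RG}. The closest algorithm is Jacot's multilevel Euler--Maruyama method \cite{Jacot}, which puts such a sum into each Euler step for equations with additive noise. We claim no novelty for that device. It does not extend to $\sigma$ at the same cost, because mean-zero errors in $\sigma$ do not average out in the It\^o isometry. For $\sigma$ we reuse old corrections, as variance-reduced optimization does \cite{JZ}. Lemma~\ref{consistency} determines how long they remain valid.

\paragraph{Neural operators}
The approach of \cite{LKP} was extended to stochastic Volterra equations in \cite{LJP}. Exponential lower bounds on the size of neural operators for general Lipschitz operators appear in \cite{LS,Lan}. Those bounds concern a network on its own, and do not limit a solver that can also evaluate the coefficients.

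\paragraph{Query lower bounds}
Xun and Price \cite{XP} prove query lower bounds for diffusion sampling, and note that distilled samplers may fall outside their model. Our hard coefficients use a Lipschitz version of Talagrand's random Boolean formulas \cite{Tal}. To handle training, we adapt two ideas from cryptography: salting \cite{CDGS} and the reduction of advice to repeated instances \cite{CGLQ}.

\medskip
Section~\ref{sec:model} sets up the problem and defines the scheme. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:con} discusses their scope.

\section{Model and scheme}\label{sec:model}

This section defines the classes of equations and the cost model, states the main theorem, and describes the scheme.

\subsection{Path-dependent SDEs}\label{sec:classes}

We take the time interval to be $[0,1]$. In \eqref{sde}, $X$ takes values in $\R^m$ and $B$ is an $\ell$-dimensional $(\mathcal F_t)$-Brownian motion. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_\infty$ for the supremum norm of a path, and $\|\cdot\|_p$, $p<\infty$, for the $L^p(\Omega)$ norm. A \emph{polygon} is a continuous piecewise affine path. The path $\gamma$ stopped at $t$ is $\gamma_t$, and
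\[
\dist\big((t,\gamma),(t',\tilde\gamma)\big)=|t-t'|^{1/2}+\|\gamma_t-\tilde\gamma_{t'}\|_\infty .
\]
All functionals are measurable and non-anticipative: $f(t,\gamma)=f(t,\gamma_t)$.

\begin{definition}
A functional $f$ is of class $\mathcal C^{1,1}$ if it has an extension to c\`adl\`ag paths for which the horizontal and vertical derivatives
\[
\partial_tf(t,\gamma)=\frac{d}{dv}f(t+v,\gamma_t)\Big|_{v=0+},\qquad
\nabla f(t,\gamma)=\nabla_x f(t,\gamma+x\mathbf 1_{[t,1]})\Big|_{x=0}
\]
exist for $t<1$, and $f,\partial_tf,\nabla f$ are continuous for $\dist$.
\end{definition}

Fix $m,\ell\ge1$, $K\ge40$ and $\eta>0$. We use the following conditions.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The initial value is $\mathcal F_0$-measurable with $|\xi|\le K$. The functional $\sigma$ is bounded by $K$ and is $K$-Lipschitz for $\dist$. The drift satisfies
\[
|b(t,\gamma)|\le K(1+\|\gamma_t\|_\infty),\qquad |b(t,\gamma)-b(t,\tilde\gamma)|\le K\|\gamma_t-\tilde\gamma_t\|_\infty .
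\]
\item $\sigma\in\mathcal C^{1,1}$ and $|\partial_t\sigma(t,\gamma)|\le K(1+\|\gamma_t\|_\infty^\eta)$. The functional $\nabla\sigma$ is bounded by $K$ and is $K$-Lipschitz for $\dist$.
\item $\nabla\sigma\in\mathcal C^{1,1}$ and $|\partial_t\nabla\sigma|\le K$. For $f=\partial_t\sigma$ and for $f=\nabla^2\sigma$,
\[
|f(t,\gamma)-f(t,\tilde\gamma)|\le K\|\gamma_t-\tilde\gamma_t\|_\infty^\alpha .
\]
\end{enumerate}
Let $\mathcal E_{-1}$ be the class of equations satisfying (A1), and $\mathcal E_0$ the class satisfying (A1)--(A2). For $0<\alpha\le1$, let $\mathcal E_\alpha$ be the class satisfying (A1)--(A3). Under (A1) there is a unique strong solution, and $\|X\|_\infty$ has moments of all orders.

Apart from the names of the constants, $\mathcal E_0$ is the class of \cite[Theorem 3.2]{LKP}. For suitable $K$, the class $\mathcal E_1$ allows
$\sigma(t,\gamma)=F\big(t,\gamma(t),\int_0^tg(t,v,\gamma(v))\,dv\big)$ with any $F,g\in C_b^3$.
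Throughout, $\alpha\in\{-1\}\cup[0,1]$. Positive constants $c,C$ depend only on $m,\ell,K,\eta,\alpha$ and the moment exponent in use.

\begin{lemma}\label{chain}
If $f\in\mathcal C^{1,1}$, $\gamma$ is a polygon and $0\le t<t'<1$, then
\[
f(t',\gamma)-f(t,\gamma)=\int_t^{t'}\big(\partial_tf(v,\gamma)+\nabla f(v,\gamma)\dot\gamma(v)\big)\,dv .
\]
\end{lemma}

\begin{proof}
This is the finite-variation case of the formula in \cite{Dup,CF}. Replace $\gamma$ on $[t,t']$ by its right-continuous step approximation along a partition. The increment of $f$ becomes a sum of horizontal and vertical increments, each the integral of the corresponding derivative. As the mesh tends to zero, the arguments of these derivatives approach the corresponding points of the compact set $\{(v,\gamma_v):t\le v\le t'\}$ uniformly. Continuity of $f$, $\partial_tf$ and $\nabla f$ gives the formula.
\end{proof}

\subsection{Solvers, cost and training}

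\begin{definition}[Solver]
A solver has nested linear spaces $E_1\subset E_2\subset\cdots$ of continuous paths, fixed in advance, with $\dim E_k\le k$. Put
\[
V_k=E_k+\{\text{polygons with at most $k$ pieces and arbitrary knots}\}.
\]
The solver receives $\xi$, the entire path $B$, and an independent random seed. It adaptively makes queries $(t,\gamma)$, paying $k\ge1$ for a query with $\gamma\in V_k$. A query returns $b(t,\gamma)$, $\sigma(t,\gamma)$, and the derivatives of $\sigma$ named in the definition of the class. The solver then outputs a continuous path $\widehat X$. Its decision rules are arbitrary measurable maps, and its cost is the sum of its payments.
\end{definition}

The Euler scheme has cost of order $n^2$ in this model. The spaces $E_k$ permit Fourier, wavelet or principal-component representations of the history. Our scheme takes $E_k=\{0\}$, and its cost bound also counts all arithmetic operations and random draws.

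A model with $P$ learned bits amounts to a \emph{library} of at most $2^P$ solvers. Training selects one of them, and we allow it to do so with complete knowledge of the equation. For example, an MFNO architecture with floating-point weights is a library of solvers that make no queries.

\begin{definition}[Complexity]
Let $\comp_\alpha(\epsilon,P)$ be the infimum of the numbers $Q$ for which some library of at most $2^P$ solvers contains, for each equation in $\mathcal E_\alpha$, a solver with
\[
\big(\E\|X-\widehat X\|_\infty^2\big)^{1/2}\le\epsilon,\qquad \E[\cost]\le Q .
\]
\end{definition}

The case $P=0$ asks for one untrained algorithm for the whole class.

\begin{theorem}\label{main}
There are $c,C>0$ such that, for all sufficiently small $\epsilon$ and all $0\le P\le\exp(c\epsilon^{-2/3})$,
\[
\frac{c\,\epsilon^{\alpha-3}}{\log^2(1/\epsilon)}\le\comp_\alpha(\epsilon,P)\le C\epsilon^{\alpha-3}\log^{9/2}(1/\epsilon).
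\]
For $\alpha=0$, the exponent $9/2$ can be replaced by $3/2$.
\end{theorem}

\subsection{The compressed-history Euler scheme}

Let $n\ge4$ be a power of two, $h=1/n$ and $t_j=jh$. Write $\Delta_jZ=Z(t_{j+1})-Z(t_j)$. The scheme has resolutions $k_0<\cdots<k_R=n$, chosen as follows.
\begin{itemize}
\item If $\alpha=-1$, then $R=0$.
\item If $\alpha=0$, then $R=1$ and $k_0$ is the largest power of two not exceeding $\sqrt n$.
\item If $\alpha>0$, then $R=\log_2n$ and $k_r=2^r$.
\end{itemize}
For $r<R$, the refresh period $q_r$ is the largest power of two satisfying
\begin{equation}\label{period}
q_r\le\min\{k_r,\ n^{1/2}k_r^{\alpha/2}\}.
\end{equation}
The last refresh at or before step $j$ occurs at step $j_r=q_r\lfloor j/q_r\rfloor$.

The output $Y$ is a polygon with knots $t_j$. For $r<R$, let $Y^{r,j}$ be the polygon that interpolates $Y$ at the multiples of $1/k_r$ in $[0,t_{j_r}]$ and at all $t_i$ with $i\ge j_r$. Thus the history is compressed before the last refresh and kept in full afterwards. Put $Y^{R,j}=Y$, and define
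\[
D_{r,j}(t)=\sigma(t,Y^{r+1,j})-\sigma(t,Y^{r,j}),\qquad r<R.
\]
Each period divides the next. Hence $Y^{r,j}$ and $Y^{r+1,j}$ depend on $j$ only through $j_r$, and both equal $Y$ on $[t_{j_r},1]$.

Let $\tau_j$ be uniform on $[t_j,t_{j+1}]$, and let $\chi_{r,j}$ be Bernoulli with mean $1/k_r$. These variables are independent of each other and of $\mathcal F_1$. Let $\Pi$ be the nearest-point projection onto the ball of radius $K$ in $\R^{m\times\ell}$. Starting from $Y(0)=\xi$, set
\begin{equation}\label{scheme}
\begin{aligned}
\widehat\sigma_j&=\Pi\Big[\sigma(t_j,Y^{0,j})+\sum_{r<R}D_{r,j}(t_{j_r})\Big],\\
\widehat b_j&=b(\tau_j,Y^{0,j}_{t_j})+\sum_{r<R}k_r\chi_{r,j}\big[b(\tau_j,Y^{r+1,j}_{t_j})-b(\tau_j,Y^{r,j}_{t_j})\big],\\
\Delta_jY&=\widehat b_j\,h+\widehat\sigma_j\,\Delta_jB .
\end{aligned}
\end{equation}
By non-anticipativity, step $j$ uses $Y$ only on $[0,t_j]$. The correction $D_{r,j}(t_{j_r})$ is computed once every $q_r$ steps and stored. A drift correction is computed only when $\chi_{r,j}=1$. For $R=0$, this is the Euler scheme with the drift sampled at a random time.

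\section{Convergence analysis}\label{sec:upper}

This section bounds the error and the cost of \eqref{scheme}.

\begin{theorem}\label{upper}
For every equation in $\mathcal E_\alpha$,
\[
\big(\E\|X-Y\|_\infty^2\big)^{1/2}\le
\begin{cases}
Cn^{-1/2}\log^{1/2}n,&\alpha\in\{-1,0\},\\
Cn^{-1/2}\log^{3/2}n,&0<\alpha\le1.
\end{cases}
\]
The expected cost, including arithmetic and random draws, is at most $C(n^{(3-\alpha)/2}+n\log n)$.
\end{theorem}

The proof rests on two lemmas. The first controls the compression error along the computed path, and the second controls the error from reusing corrections.

Let $\mathcal H_j$ be generated by $\mathcal F_{t_j}$ and the variables $\tau_i,\chi_{r,i}$ with $i<j$. Telescoping gives
\[
\bar b_j:=\E[\widehat b_j\mid\mathcal H_j]=\frac1h\int_{t_j}^{t_{j+1}}b(t,Y_{t_j})\,dt .
\]
Write $Y=\xi+A+M+N$, where the polygons $A,M,N$ start at zero and have increments $h\bar b_j$, $\widehat\sigma_j\Delta_jB$ and $h(\widehat b_j-\bar b_j)$, respectively. At the grid points, $M$ and $N$ are $(\mathcal H_j)$-martingales. Set
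\[
Z_j^*=\|Z_{t_j}\|_\infty,\qquad \rho_{r,j}=\|Y^{r+1,j}-Y^{r,j}\|_\infty,\qquad \Gamma=(R+1)\sqrt{\log n}.
\]
The variable $\rho_{r,j}$ is $\mathcal H_{j_r}$-measurable.

We use two standard estimates. Let $\omega_k(Z)$ be the largest oscillation of $Z$ on an interval $[i/k,(i+1)/k]$. If $Z$ is an It\^o integral with integrand bounded by $K$, the exponential martingale inequality gives $\Prob(\omega_k(Z)>x)\le Cke^{-ckx^2}$. Hence
\begin{equation}\label{modulus}
\|\omega_k(Z)\|_p\le C\sqrt{\log n/k},\qquad k\le n .
\end{equation}
For $k$ dividing $n$, this also applies to $M$, which interpolates such an integral. The second estimate is the Burkholder--Rosenthal inequality \cite{Bur}: for $p\ge2$,
\begin{equation}\label{BR}
\E(N_j^*)^p\le C\,\E\Big(\sum_{i<j}\E[|\Delta_iN|^2\mid\mathcal H_i]\Big)^{p/2}+C\sum_{i<j}\E|\Delta_iN|^p .
\end{equation}

\begin{lemma}\label{apriori}
Under {\rm(A1)}, for every $p\ge2$ and $j<n$,
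\[
\|Y_n^*\|_p\le C,\qquad \|N_n^*\|_p\le C\Gamma\sqrt h,\qquad \sum_{r<R}\sqrt{k_r}\,\|\rho_{r,j}\|_p\le C\Gamma .
\]
Moreover, $\|\Delta_jA\|_p\le Ch$ and $\|\Delta_jM\|_p+\|\Delta_jN\|_p\le C\sqrt h$.
\end{lemma}

\begin{proof}
Since $|\bar b_i|\le K(1+Y_i^*)$, the discrete Gronwall inequality gives, pathwise,
\begin{equation}\label{growth}
1+Y_j^*\le C(1+M_n^*+N_j^*),\qquad j\le n.
\end{equation}
Also $\|M_n^*\|_p\le C$, because $|\widehat\sigma_i|\le K$. The error of linear interpolation on an interval is at most the oscillation there. Therefore
\[
\rho_{r,j}\le2\omega_{k_r}(Y_{t_j})\le\frac{2K(1+Y_j^*)}{k_r}+2\omega_{k_r}(M)+4N_j^* .
\]
Combining this with \eqref{modulus}, \eqref{growth} and $\sum_r\sqrt{k_r}\le C\sqrt n$, we obtain
\begin{equation}\label{mu}
\mu_j:=\|1+Y_j^*\|_p+\sum_{r<R}\sqrt{k_r}\,\|\rho_{r,j}\|_p\le C\big(\Gamma+\sqrt n\,\|N_j^*\|_p\big).
\end{equation}

Put $U_j=1+Y_j^*+\sum_{r<R}\sqrt{k_r}\rho_{r,j}$. This variable is $\mathcal H_j$-measurable, and $\|U_j\|_p\le\mu_j$. By (A1),
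\[
|\widehat b_j|\le K\Big(1+Y_j^*+\sum_{r<R}k_r\chi_{r,j}\rho_{r,j}\Big).
\]
For $\nu\in\{2,p\}$ we have $\|k_r\chi_{r,j}\|_\nu=k_r^{1-1/\nu}\le\sqrt{k_r}\,n^{1/2-1/\nu}$. The conditional Minkowski inequality thus yields
\begin{equation}\label{noise}
\E[|\Delta_jN|^\nu\mid\mathcal H_j]\le Ch^{1+\nu/2}U_j^\nu .
\end{equation}
Insert \eqref{noise} into \eqref{BR}, and use $(h\sum_{i<j}U_i^2)^{p/2}\le h\sum_{i<j}U_i^p$. Together with \eqref{mu}, this gives
\[
\E(\sqrt n\,N_j^*)^p\le Ch\sum_{i<j}\mu_i^p\le C\Gamma^p+Ch\sum_{i<j}\E(\sqrt n\,N_i^*)^p .
\]
These moments are finite by induction on $j$, and Gronwall's inequality bounds them by $C\Gamma^p$. This proves the bound on $N_n^*$. Since $\Gamma\le C\log^{3/2}n$, the bounds on $Y_n^*$, $\rho_{r,j}$ and $\Delta_jN$ follow from \eqref{growth}, \eqref{mu} and \eqref{noise}, respectively. The bounds on $\Delta_jA$ and $\Delta_jM$ then follow from their definitions.
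\end{proof}

\begin{lemma}\label{consistency}
For every equation in $\mathcal E_\alpha$ and every $j<n$,
\[
\|\widehat\sigma_j-\sigma(t_j,Y)\|_2\le C\Gamma\sqrt h .
\]
\end{lemma}

\begin{proof}
The left side vanishes for $\alpha=-1$, so assume $\alpha\ge0$. The projection $\Pi$ is $1$-Lipschitz and fixes $\sigma(t_j,Y)$. By telescoping,
\begin{equation}\label{telescope}
|\widehat\sigma_j-\sigma(t_j,Y)|\le\sum_{r<R}|D_{r,j}(t_j)-D_{r,j}(t_{j_r})| .
\end{equation}
Fix $r$, and write $\rho=\rho_{r,j}$ and $\bar\rho=\|\rho\|_4$, with the convention $\bar\rho^{\,0}=1$. Define $D^{\rm h}$ and $D^{\rm v}$ as $D_{r,j}$, with $\partial_t\sigma$ and $\nabla\sigma$ in place of $\sigma$. The two paths in these differences have the same derivative $\dot Y$ after $t_{j_r}$. Lemma~\ref{chain} therefore gives $D_{r,j}(t_j)-D_{r,j}(t_{j_r})=S_1+S_2+S_3$, where
\begin{gather*}
S_1=\int_{t_{j_r}}^{t_j}D^{\rm h}(t)\,dt,\qquad S_2=\sum_{i=j_r}^{j-1}D^{\rm v}(t_i)\Delta_iY,\\
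S_3=\sum_{i=j_r}^{j-1}\frac1h\int_{t_i}^{t_{i+1}}\big(D^{\rm v}(t)-D^{\rm v}(t_i)\big)\Delta_iY\,dt .
\end{gather*}
Each sum has fewer than $q_r$ terms. We estimate the three quantities using Lemma~\ref{apriori}.

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item If $\alpha=0$, then $|D^{\rm h}|\le2K(1+(Y_n^*)^\eta)$. If $\alpha>0$, then $|D^{\rm h}|\le K\rho^\alpha$. In both cases,
\[
\|S_1\|_2\le Cq_rh\,\bar\rho^{\,\alpha}.
\]

\item For $i\ge j_r$, the variable $D^{\rm v}(t_i)$ is $\mathcal H_i$-measurable and bounded by $K\rho$. The terms $D^{\rm v}(t_i)\Delta_i(M+N)$ are thus orthogonal, each with $L^2$ norm at most $C\bar\rho\sqrt h$. Each term $D^{\rm v}(t_i)\Delta_iA$ has $L^2$ norm at most $C\bar\rho h$. Since $q_rh\le1$,
\[
\|S_2\|_2\le C\bar\rho\sqrt{q_rh}.
\]

\item Let $t\in[t_i,t_{i+1}]$. If $\alpha=0$, the Lipschitz bound in (A2) gives
\[
|D^{\rm v}(t)-D^{\rm v}(t_i)|\le2K(\sqrt h+|\Delta_iY|).
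\]
If $\alpha>0$, then (A3) and Lemma~\ref{chain}, applied to $\nabla\sigma$, give
\[
|D^{\rm v}(t)-D^{\rm v}(t_i)|\le2Kh+K\rho^\alpha|\Delta_iY| .
\]
Using $\|\rho^\alpha\|_4\le\bar\rho^{\,\alpha}$ and $\|\Delta_iY\|_8\le C\sqrt h$, we obtain in both cases
\[
\|S_3\|_2\le Cq_r\big(h^{3/2}+h\bar\rho^{\,\alpha}\big).
\]
\end{enumerate}

Put $z_r=\sqrt{k_r}\,\bar\rho$. By \eqref{period},
\[
\bar\rho\sqrt{q_rh}\le z_r\sqrt h,\qquad q_rh\,\bar\rho^{\,\alpha}\le z_r^\alpha\sqrt h\le(1+z_r)\sqrt h,\qquad q_rh^{3/2}\le\sqrt h .
\]
The $r$th term of \eqref{telescope} therefore has $L^2$ norm at most $C(1+z_r)\sqrt h$. Finally, $\sum_{r<R}(1+z_r)\le C\Gamma$ by Lemma~\ref{apriori}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Adjoin all the $\tau_j$ and $\chi_{r,j}$ to $\mathcal F_0$. Then $B$ is still a Brownian motion, and
\[
X(t_j)-Y(t_j)=\sum_{i<j}\int_{t_i}^{t_{i+1}}\Big(\big[b(t,X)-b(t,Y_{t_i})\big]\,dt+\big[\sigma(t,X)-\widehat\sigma_i\big]\,dB(t)\Big)-N(t_j).
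\]
Let $e_j=\E\|X_{t_j}-Y_{t_j}\|_\infty^2$. By \eqref{modulus} and the linear growth of $b$, we have $\|\omega_n(X)\|_2\le C\sqrt{h\log n}$. By (A1) and Lemma~\ref{consistency}, both integrands on $[t_i,t_{i+1}]$ have second moment at most $C(e_i+\Gamma^2h)$. Moreover,
\[
\|X_{t_j}-Y_{t_j}\|_\infty\le\omega_n(X)+\max_{i\le j}|X(t_i)-Y(t_i)| .
\]
Doob's inequality and Lemma~\ref{apriori} now give $e_j\le C\Gamma^2h+Ch\sum_{i<j}e_i$. Hence $e_n\le C\Gamma^2h$, which is the asserted error bound.

The stopped path $Y^{r,j}_{t_j}$ has at most $2k_r$ pieces, and it can be read from the stored values of $Y$ in $O(k_r)$ operations. A correction of level $r$ therefore costs $O(k_{r+1})$. The diffusion correction is computed $n/q_r$ times. The drift correction is computed $n/k_r\le n/q_r$ times on average. All other work takes $O(k_0+R)$ operations per step. As $k_{r+1}/q_r\ge1$, the expected total is at most
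\[
Cn\Big(k_0+\sum_{r<R}\frac{k_{r+1}}{q_r}\Big).
\]
This is $O(n^2)$ for $\alpha=-1$ and $O(n^{3/2})$ for $\alpha=0$. For $\alpha>0$ we have $k_0=1$ and $k_{r+1}/q_r\le4(1+n^{-1/2}k_r^{1-\alpha/2})$, so the total is $O(n\log n+n^{(3-\alpha)/2})$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

This section proves that the exponents in Theorem~\ref{upper} cannot be lowered. The bound holds in probability and at the terminal time alone.

\begin{theorem}\label{lower}
There are constants $c,p_0>0$ with the following property for all sufficiently small $\epsilon$. For every library of at most $2^P$ solvers with $P\le\exp(c\epsilon^{-2/3})$, there is an equation in $\mathcal E_\alpha$ on which every solver in the library satisfies
\begin{equation}\label{failure}
\Prob\Big(|\widehat X(1)-X(1)|>\epsilon\quad\text{or}\quad\cost>\frac{c\,\epsilon^{\alpha-3}}{\log^2(1/\epsilon)}\Big)\ge p_0 .
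\end{equation}
For $m=\ell=1$, one can take $\xi=0$, $b=0$ and $1\le\sigma\le2$.
\end{theorem}

We first construct a random equation, then analyze one solver, and finally pass to libraries. It suffices to treat $m=\ell=1$, since the scalar coefficient can be placed in one entry of an otherwise zero matrix.

\subsection{A random family of equations}

Let $\delta>0$ be sufficiently small, and set
\begin{gather*}
J=\lfloor\delta^{\alpha-1}\rfloor,\qquad s=\lfloor(40\delta)^{-2/3}\rfloor,\qquad w=\lceil20\log(1/\delta)\rceil,\\
d=\lfloor(80w\delta)^{-2}\rfloor,\qquad \kappa=\lfloor d/1000\rfloor,\qquad Q=J\kappa/2 .
\end{gather*}
Since $20\log(4/3)>5$, we have
\begin{equation}\label{parameters}
\frac{c\,\delta^{\alpha-3}}{\log^2(1/\delta)}\le Q\le\delta^{-4},\qquad Q\,(3/4)^w\le\delta .
\end{equation}

The three thirds of $[0,1]$ play different roles. The path on the first third selects one of many independent collections of random functions. The path on the second third supplies their argument. On the last third, $\sigma$ uses their values one after another.

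The second difference of $\gamma$ on $[t,t']$ is $2\gamma(\frac{t+t'}2)-\gamma(t)-\gamma(t')$. Divide $[0,\frac13]$ into $s$ equal intervals, with second differences $u_1(\gamma),\dots,u_s(\gamma)$. Divide $[\frac13,\frac23]$ into $d$ equal intervals, with second differences $x_1(\gamma),\dots,x_d(\gamma)$. All these maps are linear and $4$-Lipschitz. At $\gamma=B$ they are independent centered Gaussian variables, with variances $1/(3s)$ and $1/(3d)$, respectively. The \emph{address} of $\gamma$ is
\[
a(\gamma)=\big(\mathbf 1\{u_i(\gamma)>0\}\big)_{i\le s}\in\{0,1\}^s .
\]

A \emph{term} is a tuple $\varphi=((i_1,z_1),\dots,(i_w,z_w))$ with $i_l\in\{1,\dots,d\}$ and $z_l\in\{-1,1\}$. Put
\[
\varphi(\gamma)=\min_{l\le w}z_l\,x_{i_l}(\gamma),\qquad \mathcal T(\gamma)=\{\varphi:\varphi(\gamma)>0\}.
\]
For each address $a$ and each $1\le j\le J$, choose a random set $\Theta_{a,j}$ of terms, called a \emph{table}. Every term belongs to every table independently with probability $d^{-w}/2$. Define
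\[
G_j(\gamma)=\min\Big\{\delta,\ \min_{i\le s}|u_i(\gamma)|,\ \max_{\varphi\in\Theta_{a(\gamma),j}}\varphi(\gamma)^+\Big\},
\]
where an empty maximum is zero. Divide $[\frac23,1]$ into $J$ equal intervals $I_j$, and let $\psi_j(t)=\sin^2(3\pi Jt)\mathbf 1_{I_j}(t)$. The equation is given by
\begin{equation}\label{hard}
\xi=0,\qquad b=0,\qquad \sigma(t,\gamma)=1+\sum_{j=1}^J\psi_j(t)\,G_j(\gamma_t).
\end{equation}

\begin{lemma}\label{admissible}
For every choice of the tables, \eqref{hard} belongs to $\mathcal E_\alpha$. Its solution satisfies
\begin{equation}\label{solution}
X(1)=B(1)+\sum_{j=1}^J\zeta_j\,G_j(B),\qquad \zeta_j=\int_0^1\psi_j\,dB\sim N\Big(0,\frac1{8J}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We first check that $G_j$ is $4$-Lipschitz on c\`adl\`ag paths. For two paths with the same address, this holds because minima and maxima preserve Lipschitz constants. If $a(\gamma)\ne a(\tilde\gamma)$, then for some $i$,
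\[
|u_i(\gamma)|+|u_i(\tilde\gamma)|=|u_i(\gamma-\tilde\gamma)|\le4\|\gamma-\tilde\gamma\|_\infty .
\]
Both values of $G_j$ then lie in $[0,4\|\gamma-\tilde\gamma\|_\infty]$, which proves the claim.

The functions $\psi_j$ are $C^1$, at most one is nonzero at any time, and $\sum_j|\psi_j'|\le3\pi J$. Since $J\le\delta^{-2}$,
\begin{align*}
|\sigma(t,\gamma)-\sigma(t',\tilde\gamma)|&\le4\|\gamma_t-\tilde\gamma_{t'}\|_\infty+\delta\min\{2,3\pi J|t-t'|\}\\
&\le4\|\gamma_t-\tilde\gamma_{t'}\|_\infty+\sqrt{6\pi}\,|t-t'|^{1/2}.
\end{align*}
As $1\le\sigma\le1+\delta$, condition (A1) holds.

Each $G_j$ depends only on the path on $[0,\frac23]$, where all $\psi_j$ vanish. Hence $\sigma\in\mathcal C^{1,1}$, with
\[
\nabla\sigma=0,\qquad \partial_t\sigma(t,\gamma)=\sum_j\psi_j'(t)\,G_j(\gamma_t).
\]
For $\alpha\ge0$ we have $|\partial_t\sigma|\le3\pi J\delta\le3\pi$, which gives (A2). For $\alpha>0$ and $\rho=\|\gamma_t-\tilde\gamma_t\|_\infty$,
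\[
|\partial_t\sigma(t,\gamma)-\partial_t\sigma(t,\tilde\gamma)|\le3\pi J\min\{\delta,4\rho\}\le3\pi J\delta^{1-\alpha}(4\rho)^\alpha\le40\rho^\alpha,
\]
which gives (A3). Finally, $X=B$ on $[0,\frac23]$. Thus $G_j(X)=G_j(B)$, and \eqref{solution} follows.
\end{proof}

\subsection{A single solver}

The next lemma shows that, for a typical Brownian path $B$, every cheap query sees only a tiny part of $\mathcal T(B)$.

\begin{lemma}\label{typical}
Fix a solver. With probability at least $4/5$, the path $B$ has all of the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\min_i|u_i(B)|\ge\delta$.
\item At least $d^w/2$ terms satisfy $\varphi(B)\ge\delta$.
\item $|\mathcal T(\gamma)\cap\mathcal T(B)|\le(3d/4)^w$ for every $\gamma\in V_\kappa$.
\item $\sum_{j\in\mathcal U}\zeta_j^2\ge1/204800$ for every $\mathcal U\subset\{1,\dots,J\}$ with $|\mathcal U|\ge J/2$.
\end{enumerate}
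\end{lemma}

\begin{proof}
We show that each property fails with probability at most $1/20$. We use that $\Prob(|Z|<x)\le x/\sqrt v$ for $Z\sim N(0,v)$.

For (i), a union bound gives failure probability at most $s\delta\sqrt{3s}\le\sqrt3/40$.

For (ii), Markov's inequality shows that more than $d/(2w)$ indices have $|x_i(B)|<\delta$ with probability at most $2w\delta\sqrt{3d}\le\sqrt3/40$. Otherwise, the number of terms with $\varphi(B)\ge\delta$ is at least $d^w(1-\frac1{2w})^w\ge d^w/2$.

For (iii), observe that
\[
|\mathcal T(\gamma)\cap\mathcal T(B)|=\big(\#\{i:x_i(\gamma)x_i(B)>0\}\big)^w .
\]
The positivity sets $\{i:x_i(\gamma)>0\}$, for $\gamma$ in the linear space $E_\kappa$, form a class of VC dimension at most $\kappa$. By the Sauer--Shelah lemma there are at most $(ed/\kappa)^\kappa\le e^{0.008d}$ of them. By Hoeffding's inequality, the indicator of a fixed set agrees with $\mathbf 1\{x_i(B)>0\}$ at more than $0.7d$ indices with probability at most $e^{-0.08d}$. So, outside an event of probability $e^{-0.072d}\le1/20$,
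\[
\#\{i:x_i(\gamma)x_i(B)>0\}\le0.7d\qquad\text{for all }\gamma\in E_\kappa .
\]
Second differences vanish on affine pieces. Adding a polygon with at most $\kappa$ pieces therefore changes at most $\kappa$ of the $x_i(\gamma)$. Since $0.7d+\kappa\le3d/4$, property (iii) follows.

For (iv), each inequality $|\zeta_j|<(8J)^{-1/2}/80$ has probability at most $1/80$. With probability at least $19/20$, it holds for at most $J/4$ indices. In that case every $\mathcal U$ with $|\mathcal U|\ge J/2$ contains at least $J/4$ other indices, and they contribute at least $(J/4)/(8J\cdot80^2)=1/204800$.
\end{proof}

Put $\theta=1/4000$. We say that a run \emph{fails} if $|\widehat X(1)-X(1)|>\theta\delta$.

\begin{lemma}\label{single}
Consider a solver whose cost never exceeds $Q$. Fix arbitrarily the tables at a set of at most $2^s/20$ addresses, and draw the remaining tables at random, independently of $B$ and the seed. Then the solver fails with probability at least $\theta$.
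\end{lemma}

\begin{proof}
The address $a=a(B)$ is uniform. With probability at least $3/4$, it is not among the fixed addresses and $B$ has the properties in Lemma~\ref{typical}. Condition on such a path $B$, on the seed, and on all tables with addresses other than $a$. The only remaining randomness consists of the independent indicators $\mathbf 1\{\varphi\in\Theta_{a,j}\}$.

When the solver queries $(t,\gamma)$ with $t$ in the interior of $I_j$, expose the indicators of table $\Theta_{a,j}$ for all $\varphi\in\mathcal T(\gamma)$. These determine the answer, including the derivatives. Answers at other times do not depend on the tables. The run is thus a decision tree on the indicators. At every stage, the unexposed indicators remain independent with their original law.

Call a query \emph{long} if it costs more than $\kappa$, and \emph{short} otherwise. There are at most $Q/\kappa=J/2$ long queries. Hence the set $\mathcal U$ of indices $j$ with no long query in the interior of $I_j$ satisfies $|\mathcal U|\ge J/2$.

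There are at most $Q$ short queries. By (iii) and \eqref{parameters}, together they expose at most $\delta d^w$ indicators of terms in $\mathcal T(B)$. Each newly exposed indicator equals one with conditional probability $d^{-w}/2$. So, with probability at least $1-\delta\ge3/4$, every such indicator first exposed by a short query is zero. Condition on a complete exposure history with this property. It determines $\mathcal U$ and the output. Condition also on the tables $\Theta_{a,j}$ with $j\notin\mathcal U$.

The variables $G_j(B)$, $j\in\mathcal U$, are now independent and lie in $[0,\delta]$. For such $j$, no exposed term of $\mathcal T(B)$ belongs to $\Theta_{a,j}$. Since $|\mathcal T(B)|\le d^w$,
\[
\Prob(G_j(B)=0)\ge\tfrac12 .
\]
By (ii), at least $d^w/2-\delta d^w\ge d^w/4$ terms with $\varphi(B)\ge\delta$ are unexposed in this table. By (i), the presence of any one of them forces $G_j(B)=\delta$. Hence
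\[
\Prob(G_j(B)=\delta)\ge1-e^{-1/8}\ge\tfrac19 .
\]

Let $(G_j')_{j\in\mathcal U}$ be a conditionally independent copy of these variables, and set
\[
W=\sum_{j\in\mathcal U}\zeta_j\big(G_j(B)-G_j'\big),\qquad v=\sum_{j\in\mathcal U}\zeta_j^2 .
\]
The summands of $W$ are independent, symmetric and bounded by $\delta|\zeta_j|$. Thus $\E W^4\le3\delta^4v^2$, while the two probability bounds give $\E W^2\ge\delta^2v/9$. By (iv) and the Paley--Zygmund inequality,
\[
\Prob\Big(|W|\ge\frac{\delta}{1920}\Big)\ge\Prob\Big(W^2\ge\frac12\E W^2\Big)\ge\frac{(\E W^2)^2}{4\,\E W^4}\ge\frac1{1000}.
\]
By \eqref{solution}, $W$ is the difference of two conditionally independent copies of $X(1)$. When $|W|\ge\delta/1920$, at least one copy is farther than $\theta\delta$ from the fixed number $\widehat X(1)$. The conditional failure probability is therefore at least $1/2000$. The unconditional one is at least $(3/4)^2/2000\ge\theta$.
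\end{proof}

\subsection{Trained solvers}

A trained solver is correlated with the tables, so Lemma~\ref{single} does not apply to it directly. We remove this difficulty by testing every member of the library on many Brownian paths.

\begin{lemma}\label{library}
Let $\mathcal L$ be a library of at most $2^P$ solvers, where $P\le2^{s/2}$. Then
\[
\E\Big[\min_{\mathcal S\in\mathcal L}\Prob\big(\mathcal S\text{ fails or costs more than }Q\bigm|\Theta\big)\Big]\ge\frac\theta8 .
\]
\end{lemma}

\begin{proof}
Modify each solver so that it stops and outputs zero just before its cost would exceed $Q$. If the modified solver fails, then the original one fails or costs more than $Q$. It therefore suffices to treat the modified solvers.

Fix one of them, $\mathcal S$. Run it $L=\lceil4(P+1)/\theta\rceil$ times with the same tables and with independent Brownian paths and seeds. After each run, reveal its Brownian path $B$, its seed, and all tables at $a(B)$ and at the addresses of its queries. This determines whether the run failed. For small $\delta$, the total number of addresses revealed is at most $L(Q+1)\le2^s/20$.

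Each address is chosen as a function of the inputs and of the tables at earlier addresses. Given the revealed information, the other tables thus retain their original law. By Lemma~\ref{single}, each run fails with conditional probability at least $\theta$. The number $Z_{\mathcal S}$ of failed runs consequently satisfies
\[
\E e^{-Z_{\mathcal S}}\le\big(1-\theta(1-e^{-1})\big)^L\le e^{-\theta L/2},\qquad
\Prob(Z_{\mathcal S}\le\theta L/4)\le e^{-\theta L/4}\le e^{-P-1}.
\]
A union bound over $\mathcal L$ shows that $\min_{\mathcal S}Z_{\mathcal S}>\theta L/4$ with probability at least $1/2$. Hence
\[
\frac\theta8\le\E\min_{\mathcal S}\frac{Z_{\mathcal S}}L\le\E\min_{\mathcal S}\E\Big[\frac{Z_{\mathcal S}}L\Bigm|\Theta\Big]=\E\min_{\mathcal S}\Prob(\mathcal S\text{ fails}\mid\Theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $\delta=\epsilon/\theta$ and $p_0=\theta/8$. For a suitable $c>0$ and small $\epsilon$, we have $2^{s/2}\ge\exp(c\epsilon^{-2/3})$ and $Q\ge c\epsilon^{\alpha-3}/\log^2(1/\epsilon)$. By Lemma~\ref{library}, some choice of tables satisfies \eqref{failure} for every solver in the library. By Lemma~\ref{admissible}, its equation belongs to $\mathcal E_\alpha$.
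\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bound, apply Theorem~\ref{upper} with $n$ of order $\epsilon^{-2}\log(1/\epsilon)$ if $\alpha\le0$, and of order $\epsilon^{-2}\log^3(1/\epsilon)$ if $\alpha>0$.

For the lower bound, apply Theorem~\ref{lower} with $\epsilon_1=\epsilon\sqrt{2/p_0}$ in place of $\epsilon$. A solver with root mean square error at most $\epsilon$ has error above $\epsilon_1$ with probability at most $p_0/2$. On the equation supplied by Theorem~\ref{lower}, its cost therefore exceeds $c\epsilon_1^{\alpha-3}/\log^2(1/\epsilon_1)$ with probability at least $p_0/2$. Taking expectations and decreasing $c$ proves the claim.
\end{proof}

The bound on the number of learned bits can be replaced by a bound on the amount of training data. The next result covers supervised training as in \cite[Algorithm 1]{LKP}, with no restriction on the size or precision of the model.

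\begin{corollary}\label{data}
There is $c>0$ such that the following holds for all sufficiently small $\epsilon$. Suppose a randomized training procedure adaptively collects at most $\exp(c\epsilon^{-2/3})$ items and then outputs an arbitrary solver. Each item is either the answer to a query at an arbitrary continuous path, or an exact solution path with its initial value and driving Brownian path. Then \eqref{failure} holds for some equation in $\mathcal E_\alpha$. Here the probability is over both the training and an independent test run, and the cost counts only the test run.
\end{corollary}

\begin{proof}
Use the random equation \eqref{hard} with $\delta=\epsilon/\theta$. Fix all training randomness, including the training Brownian paths. Each item is then determined by at most $J$ numbers $G_j(\gamma)$, where $\gamma$ is known from the preceding items. For solution paths we may take $\gamma$ to be the driving path, since $G_j$ is unchanged by adding a constant. Each $G_j(\gamma)$ equals $0$, $\delta$, some $|u_i(\gamma)|$, or some $|x_i(\gamma)|$.

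With $P'$ items, training can therefore output at most $(s+d+2)^{JP'}$ different solvers. For small $c$ and $\epsilon$, we have $JP'\log_2(s+d+2)\le2^{s/2}$. Apply Lemma~\ref{library} to this library, average over the training randomness, and choose tables that attain at least the average.
\end{proof}

Since \eqref{failure} is a statement in probability, discarding an event of probability at most $p_0/2$ changes only the constants. The lower bound therefore also applies to the conditional error used in \cite[Theorem 3.2]{LKP}, once the exceptional event there is that small.

\section{Conclusion}\label{sec:con}

Under the hypotheses of the MFNO approximation theorem, pathwise error $\epsilon$ costs $\epsilon^{-3}$ up to logarithmic factors. The $n$-step Euler scheme can thus be accelerated by a factor of $\sqrt n$ without training. No model with polynomially many learned bits or training samples improves this exponent over the whole class. Along the scale $\mathcal E_\alpha$, nearly linear cost becomes possible exactly at $\alpha=1$, where an explicit scheme attains it.

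These are worst-case statements about coefficients accessed by evaluation, and the hard equations depend on $\epsilon$. They do not conflict with the timings in \cite{LKP}, whose two test equations keep their memory in a running integral. Nor do they address approximation in law. The exact powers of the logarithm in Theorem~\ref{main} remain open.

\end{document}
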